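# A nearly tight trade-off between the number of cuts and the barrier parameter in localization methods

Claude

*Autonomous unpublished manuscript*

A localization method for convex feasibility in $\mathbb R^m$ maintains a convex set, intersects it with a cut, and may then enlarge it, for instance by dropping or aggregating conic constraints. We determine how fast these sets can shrink when each must have a self-concordant barrier with parameter at most $\vartheta$. Let $1\le\vartheta\le m$ and $\varepsilon\le(m+1)^{-2}$. The worst-case number of cuts needed to pass from the unit ball to a set containing no ball of radius $\varepsilon$ is $(m^2/\vartheta)\ln(1/\varepsilon)$, up to factors polylogarithmic in $m$. The lower bound holds for every barrier, every choice of query points and every aggregation rule. The upper bound uses general barriers rather than self-scaled cones, and it counts cuts, not arithmetic operations.

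Key words: cutting plane, cutting surface, dropping cuts, self-concordant barrier, conic programming, lower bound

MSC2020 Subject Classification: Primary: 90C25, 90C60; Secondary: 90C51, 90C22

---

**1. Introduction** We consider the following feasibility problem:

"Given an oracle for a convex subset $\Gamma$ of the unit ball $B\subset\mathbb R^m$, find a point of $\Gamma$ or show that $\Gamma$ contains no ball of radius $\varepsilon$."

A cutting plane method records what it has learned in a localization set $\Omega_k\supseteq\Gamma$. Basescu and Mitchell [2] analyzed such a method with cuts from arbitrary self-scaled cones. Their method keeps every cut, so the barrier parameter of $\Omega_k$ grows without bound. They asked what happens when cuts are dropped.

Conic constraints can be aggregated as well as dropped. Many linear inequalities can be relaxed to one second order cone, whose barrier parameter is 2 in any dimension, or to one small semidefinite constraint. The barrier parameter is the natural measure of what is kept, because it governs the number of Newton steps needed to optimize over the set.

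Two extremes are classical. The ellipsoid method keeps a set with parameter 1 and uses order $m^2\ln(1/\varepsilon)$ cuts. Vaidya's method keeps a polytope with parameter $O(m)$ and uses $O(m\ln(m/\varepsilon))$ cuts. One might hope that a good conic aggregation combines the advantages of both. We show that none does, and we determine what is possible in between.

**Definition 1.1** *A $\vartheta$-body is a compact convex set whose interior is nonempty and carries a self-concordant barrier with parameter at most $\vartheta$. A $\vartheta$-localization method starts with $\Omega_0=B$. At step $k$ it chooses a point $\hat y_k$ and receives a closed half-space $\mathcal H_k$ that does not contain $\hat y_k$ in its interior. It then chooses a $\vartheta$-body*
$$\Omega_{k+1}\supseteq\Omega_k\cap\mathcal H_k. \tag{1}$$
*Let $N(m,\vartheta,\varepsilon)$ be the least $N$ such that some method, whatever cuts it receives, produces within $N$ steps a set containing no ball of radius $\varepsilon$.*

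The method may use unlimited memory and computation. It may use an unrelated barrier at every step.

**Theorem 1.1** *There are absolute constants $c,C>0$ such that, for $m\ge2$, $1\le\vartheta\le m$ and $0<\varepsilon\le(m+1)^{-2}$,*
$$\frac{c}{\ln^{14}m}\cdot\frac{m^2}{\vartheta}\ln\frac1\varepsilon\;\le\;N(m,\vartheta,\varepsilon)\;\le\;C\ln^6m\cdot\frac{m^2}{\vartheta}\ln\frac1\varepsilon .$$
*The same bounds hold if the goal is $\operatorname{vol}\Omega_k<\varepsilon^m\operatorname{vol}B$.*

Thus, up to logarithmic factors, the ellipsoid method is optimal among all localization methods with bounded barrier parameter. A rate comparable to Vaidya's requires a parameter nearly linear in $m$.

The lower bound covers every bounded, strictly feasible description $\{y:c_0-A^*y\in K\}$ in which the cone $K$ has barrier parameter at most $\vartheta$. It also covers projections of such sets. In particular:

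- Keeping polylogarithmically many second order cones, of any dimensions, gains at most a polylogarithmic factor over the ellipsoid method.
- Keeping semidefinite constraints of total order $O(\sqrt m)$ requires $m^{3/2}\ln(1/\varepsilon)$ cuts, up to logarithmic factors.

Allowing the oracle to return central conic cuts changes neither bound. A linear cut is a conic cut, and every nontrivial central conic cut implies a linear one. No condition number of the cuts appears.

The lower bound concerns the shrinking of localization sets. Every cut is valid when $\Gamma$ is empty, so it bounds the number of oracle calls made on infeasible problems by any method that stops when its set is small. It is not a lower bound for finding a point of a nonempty $\Gamma$, since a method could ignore its sets and run Vaidya's algorithm on the side. The upper bound applies to both outcomes: if $\Gamma$ contains a ball of radius $\varepsilon$, one of the queries must lie in $\Gamma$.

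*Sections 2* and *3* review earlier work and collect preliminaries. For the lower bound, *Section 4* introduces potentials that measure how nearly $\Omega_k$ contains a simplex with a random corner. Each cut consumes a little of this randomness at a fine scale. *Section 5* shows that self-concordance allows coarse randomness to be exchanged for fine randomness at a cost proportional to $\vartheta$. *Section 6* builds the oracle. For the upper bound, *Section 7* gives the algorithm and *Section 8* constructs a barrier for its sets. *Section 9* completes the proof.

**2. Previous Work** The ellipsoid method and the lower bound of order $m\ln(1/\varepsilon)$ for unrestricted methods are presented by Nemirovski and Yudin [15]. Vaidya [20] obtained the optimal order while keeping $O(m)$ linear inequalities. Atkinson and Vaidya [1] gave a polynomial analytic center method that drops cuts. Later work [11, 10, 21] reduces the arithmetic per cut.

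Oskoorouchi and Goffin [17] analyzed analytic center methods with semidefinite cuts, and Basescu and Mitchell [2] treated self-scaled cones. Their bounds are polynomial in $1/\varepsilon$, and no cut is removed. Aggregation into a small semidefinite constraint is central to the spectral bundle method of Helmberg and Rendl [9], where Pataki's rank bound [18] suggests order $O(\sqrt m)$.

Trade-offs between oracle calls and memory measured in bits are studied in [14, 3]. They do not apply here, because a set with a small barrier parameter can encode arbitrarily many bits. We know of no earlier lower bound beyond order $m\ln(1/\varepsilon)$ for general $\vartheta$-bodies. We also know of no method that improves polynomially on the ellipsoid method with $\vartheta=m^{1-\delta}$ for a fixed $\delta>0$.

Several tools are borrowed. The lower bound uses Lindeberg's replacement argument [12] and the hyperbolic entropy of Ghai, Hazan and Singer [7]. The algorithm queries the mean of an exponentially weighted distribution, following Cover [5] and Hazan, Agarwal and Kale [8]. Its barrier combines the entropic construction of Bubeck and Eldan [4] with the compatibility calculus of Nesterov and Nemirovskii [16].

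**3. Preliminaries on self-concordant functionals** A convex $C^3$ functional $f$ on an open convex set is *self-concordant* if it tends to infinity at the boundary and
$$|f'''(y)[h,h,h]|\le2\|h\|_y^3,\qquad \|h\|_y^2:=f''(y)[h,h].$$
It is a *barrier with parameter $\vartheta$* if also $|f'(y)[h]|\le\sqrt\vartheta\,\|h\|_y$. Parameters add under intersection, and an ellipsoid is a 1-body.

We use the following standard facts [16, 19]. Here $y$ is in the domain and $y'$ is in its closure.

- (S1) If $\|h\|_y<1$, then $y+h$ is in the domain. If $\|h\|_y=1$, $s\ge0$ and $y+sh$ is in the domain, then $\|h\|_{y+sh}\ge1/(1+s)$.
- (S2) A barrier satisfies $f'(y)[y'-y]\le\vartheta$. It also satisfies $f((1-\tau)y'+\tau y)\le f(y)+\vartheta\ln(1/\tau)$ for $0<\tau\le1$.
- (S3) The conjugate of a self-concordant functional with positive definite Hessian is finite on an open set and is self-concordant there.

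**Lemma 3.1** *For a barrier with parameter $\vartheta\ge1$,*
$$\|y'-y\|_y\le5\vartheta+2\,|f'(y)[y'-y]|.$$

Proof. Let $r=\|y'-y\|_y$. We may assume $r>1$. Put $h=(y'-y)/r$. By (S1), $f'(y+h)[h]\ge f'(y)[h]+\frac12$. By (S2) at $y+h$, we get $(r-1)(f'(y)[h]+\frac12)\le\vartheta$. Therefore
$$r/2+f'(y)[y'-y]\le\vartheta+\sqrt\vartheta+\tfrac12\le\tfrac52\vartheta. \qquad\square$$

**Lemma 3.2** *Let $\zeta_1,\zeta_2,\dots$ be finitely many independent centered random variables with $|\zeta_i|\le t$ and $\sum\operatorname{Var}\zeta_i\le V$. If $F$ is $L$-Lipschitz in each of them, then*
$$\Pr(|F-\mathbb EF|\ge s)\le2\exp\Big(-\frac{s^2}{2L^2V+2Lts}\Big).$$

Proof. The Doob martingale of $F$ has increments bounded by $2Lt$ and conditional variances bounded by $L^2\operatorname{Var}\zeta_i$. Apply Freedman's inequality [6]. □

We also use Prékopa's theorem that marginals of log-concave functions are log-concave. A real log-concave variable $\xi$ with mean 0 and variance 1 satisfies
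$$\Pr(|\xi|>s)\le e^{1-s}\quad\text{[13]},\qquad |\mathbb E\xi^3|\le2\quad\text{[4]}. \tag{2}$$

In Sections 4–8, $m$ exceeds a sufficiently large absolute constant. All implied constants are absolute.

**4. Potentials** Put $n=m+1$ and $\lambda=\ln n$. We identify $\mathbb R^m$ with the hyperplane $\mathcal A=\{y\in\mathbb R^n:\sum y_i=1\}$. Let $B'\subset\mathcal A$ be the ball of radius 3 centered at $(1/n,\dots,1/n)$. In this section $\Omega\subseteq B'$ is nonempty, compact and convex. Throughout Sections 4–6, points $x\in\mathbb R^n$ satisfy $\|x\|_\infty\le n^2$.

Define the even convex function $\psi$ by $\psi(0)=0$ and $\psi'(u)=\operatorname{arsinh}(n^3u)$. Then $\psi''(u)=(u^2+n^{-6})^{-1/2}$, and
$$\begin{aligned}
&\psi(u)\ge|u|-2n^{-3}, &&|\psi'''|\le(\psi'')^2,\\
&|\psi'(u)|\le7\lambda\ \text{ for }|u|\le n^3,\qquad &&\psi'(u)\ge2\lambda\ \text{ for }u\ge1/n.
\end{aligned}\tag{3}$$

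**Definition 4.1** *For $k=1,\dots,n$, the $k$-th potential is*
$$E_k(x)=\min_{y\in\Omega}\sum_{i\ne k}\psi(x_i-y_i).$$
*The point $x$ is* good *if $|\sum x_i|\le\frac14$ and $E_k(x)\le\frac1{15}$ for every $k$.*

The potential $E_k(x)$ measures how far $\Omega$ is from the $k$-th vertex of the simplex $\{y\in\mathcal A:y\ge x\}$. It is convex, is $7\lambda$-Lipschitz in each coordinate, and takes values in $[0,n^4]$.

**Lemma 4.1** *Let $x$ be good, and let $y^k$ attain the minimum in $E_k(x)$.*

*(a) $y^k_i\ge x_i-1/n$ for all $i$ and $k$.*

*(b) $\|y^k-x\|_1\le2$. Every $v$ with $\sum v_i=0$ can be written as $\sum\alpha_jy^j$ with $\sum\alpha_j=0$ and $\|\alpha\|_1\le2\|v\|_1$.*

*(c) $\Omega$ contains a ball of radius $n^{-3/2}$ in $\mathcal A$.*

Proof. Let $h=1-\sum x_i\in[\frac34,\frac54]$, and write $y^k-x=he_k+w^k$. The entries of $w^k$ sum to zero. By (3), $\sum_{i\ne k}|w_i^k|\le\frac1{12}$. Hence $\|w^k\|_1\le\frac16$ and $y_k^k-x_k\ge\frac23$.

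(a) Suppose that $x_j-y_j^k>1/n$ for some $j\ne k$. At $y^k$, the derivative of the objective of $E_k(x)$ in the direction $y^j-y^k$ is
$$-\sum_{i\ne k}\psi'(x_i-y_i^k)(y_i^j-y_i^k).$$
The term $i=j$ is at most $-2\lambda\cdot\frac23$. The other terms total at most $7\lambda\cdot\frac16$. The derivative is therefore negative, which contradicts optimality.

(b) The first claim follows from the decomposition of $y^k-x$. If $\sum\alpha_j=0$, then $\sum\alpha_jy^j=h\alpha+\sum\alpha_jw^j$, which has $\ell_1$ norm at least $\frac12\|\alpha\|_1$. So $\alpha\mapsto\sum\alpha_jy^j$ is a bijection of the subspace of vectors with zero sum, and the bound follows.

(c) If $\|v\|_2\le n^{-3/2}$, then (b) gives $|\alpha_j|\le\|\alpha\|_1/2\le1/n$. Thus $\frac1n\sum y^j+v$ is a convex combination of the points $y^j$. □

Part (a) has the following consequence. If $x$ is good and $x_i\ge a+1/n$, then the cut $y_i\ge a$ removes none of the points $y^k$. Such a cut changes none of the potentials at $x$.

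**5. Exchanging coarse noise for fine noise** This section contains the only use of the barrier in the lower bound. Assume that $\Omega\subseteq B'$ is a $2\vartheta$-body, that $z$ is good, and that
$$1/n\le t\le\vartheta^{-1}\lambda^{-11}.$$
Fix $k$. We first approximate $E_k$ by a functional that is nearly quadratic along each coordinate over distances of order $t$.

**Lemma 5.1** *There is a convex $C^3$ functional $\tilde E$, $7\lambda$-Lipschitz in each coordinate, such that*
$$E_k\le\tilde E\le E_k+7\vartheta t\lambda^9. \tag{4}$$
*Moreover, for every $j$ and every $x$ with $\|x-z\|_1\le31\lambda$,*
$$|\partial_j^3\tilde E(x)|\le O\big(1/(t\lambda^2)\big)\,\partial_j^2\tilde E(x). \tag{5}$$

Proof. Let $f$ be the barrier of $\Omega$, normalized so that $\min f=0$. Put $\beta=1/(t\lambda^8)\ge\vartheta$ and $\Psi(u)=\sum_{i\ne k}\psi(u_i)$. Define
$$\tilde E(x)=\min_{y\in\operatorname{int}\Omega}\{f(y)/\beta+\Psi(x-y)\}.$$
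The minimizer $y$ is unique and is a $C^2$ function of $x$. For $i\ne k$ we have $\partial_i\tilde E=\psi'(x_i-y_i)$, and $\tilde E$ does not depend on $x_k$. This gives the smoothness and Lipschitz claims.

The first inequality in (4) holds because $f\ge0$. For the second, move the minimizer of $E_k(x)$ a fraction $n^{-3}$ of the way to the minimizer of $f$. By (S2), $f\le6\vartheta\lambda$ at the new point. The value of $\Psi$ changes by at most $42\lambda n^{-5/2}\le t\lambda^9$.

Now suppose $\|x-z\|_1\le31\lambda$. Use $(y_i)_{i\ne k}$ as coordinates on $\mathcal A$, with coordinate directions $d_i=e_i-e_k$. The optimality condition is
$$f'(y)[d_i]=\beta\psi'(x_i-y_i),\qquad i\ne k. \tag{6}$$
By (3), (4) and the Lipschitz property of $E_k$,
$$\sum_{i\ne k}|x_i-y_i|\le\tilde E(x)+1=O(\lambda^2).$$
Let $y^1,\dots,y^n$ be the points of Lemma 4.1 for $z$. Then $\sum_{i\ne k}|y_i^l-y_i|=O(\lambda^2)$ for every $l$. By (6) and Lemma 3.1, $\|y^l-y\|_y=O(\beta\lambda^3)$. Lemma 4.1(b) writes each $d_i$ as $\sum\alpha_l(y^l-y)$ with $\|\alpha\|_1\le4$. Consequently
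$$A:=\max_{i\ne k}\|d_i\|_y=O(\beta\lambda^3). \tag{7}$$

Fix $j\ne k$, put $u=x-y$, and let a dot denote differentiation in $x_j$. Differentiating (6) gives
$$f''(y)[\dot y,d_i]=\beta\psi''(u_i)\dot u_i. \tag{8}$$
These equations say that $(\dot y,\dot u)$ minimizes $\|\dot y\|_y^2/\beta+\sum_{i\ne k}\psi''(u_i)\dot u_i^2$ subject to $\dot y_i+\dot u_i=\delta_{ij}$ for $i\ne k$. The minimum value is $\partial_j^2\tilde E$. Comparison with $\dot y=d_j$ shows that $\|\dot y\|_y\le A$. Then (8) gives $\psi''(u_i)|\dot u_i|\le A^2/\beta$.

Differentiating the minimum value, we obtain
$$\partial_j^3\tilde E=f'''(y)[\dot y,\dot y,\dot y]/\beta+\sum_{i\ne k}\psi'''(u_i)\dot u_i^3.$$
Self-concordance and $|\psi'''|\le(\psi'')^2$ now yield
$$|\partial_j^3\tilde E|\le(2A+A^2/\beta)\,\partial_j^2\tilde E.$$
By (7), the factor is $O(\beta\lambda^6)=O(1/(t\lambda^2))$. □

**Lemma 5.2** *Let $\Xi,\xi,\xi'$ be random vectors in $\mathbb R^n$ whose entries are all independent and centered. Suppose that*
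$$|\xi_i|,|\xi_i'|\le t,\qquad\operatorname{Var}\xi_i'\le(1-1/\lambda)\operatorname{Var}\xi_i,$$
*and that $\|\Xi\|_1+\|\xi\|_1+\|\xi'\|_1\le30\lambda$ with probability at least $1-n^{-10}$. Then*
$$\mathbb EE_k(z+\Xi+\xi')\le\mathbb EE_k(z+\Xi+\xi)+8\vartheta t\lambda^9.$$

Proof. Replace $\xi_j$ by $\xi_j'$, one coordinate at a time. At step $j$, condition on all other variables. Let $x$ be the current vector with the summand $\xi_j$ omitted, and put $\varphi(s)=\tilde E(x+se_j)$.

If $\|x-z\|_1\le30\lambda$, then (5) shows that $\varphi''$ stays within a factor $e^{\kappa}$ of $\varphi''(0)$ on $[-t,t]$, where $\kappa=O(\lambda^{-2})$. Hence
$$\mathbb E\varphi(\xi_j')-\varphi(0)\le\tfrac12e^\kappa\varphi''(0)\operatorname{Var}\xi_j'\le\tfrac12e^{-\kappa}\varphi''(0)\operatorname{Var}\xi_j\le\mathbb E\varphi(\xi_j)-\varphi(0).$$
The opposite event has probability at most $n^{-10}$. On it, the replacement costs at most $14\lambda t$. Sum over $j$ and apply (4). □

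**6. A lower bound on the number of cuts**

**Theorem 6.1** *Let $1\le\vartheta\le n\lambda^{-14}$. Suppose that the current set of a $\vartheta$-localization method contains a ball of radius $r$. Then its next $T=\Omega(n^2/(\vartheta\lambda^{13}))$ queries can be answered by central cuts so that each resulting set contains a ball of radius $r/n^2$.*

Proof. After a similarity transformation, the given ball is $B'$. Intersect every subsequent localization set with $B'$. This preserves (1) and raises the parameter to at most $\vartheta+1\le2\vartheta$. We describe a randomized oracle that succeeds with positive probability, so that some sequence of answers succeeds.

*The noise.* Put
$$\sigma=\frac{12\lambda}n,\qquad b=\frac{5\lambda}n,\qquad t_l=\frac{200\lambda^2}{n}\Big(\frac2{1-1/\lambda}\Big)^l.$$
Let $J$ be the largest integer with $t_J\le\vartheta^{-1}\lambda^{-11}$. Then $0\le J\le\log_2n$, so $J+1\le2\lambda$ and $(1-1/\lambda)^{-J}\le5$. It follows that $2^J=\Omega(n/(\vartheta\lambda^{13}))$. We take $T=\lfloor2^Jn/8\rfloor\le n^2$.

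A *unit of level $l$* is a random vector with independent entries. Each entry equals $t_l-1/n$ with probability $1/(nt_l)$, and equals $-1/n$ otherwise. The entries are centered and have variance $t_l/n-1/n^2$. The expected $\ell_1$ norm of a unit is at most 2. A *sign unit* has independent, equally likely entries $\pm\sigma$.

The bounds on size and variance in Lemma 5.2, with $t=t_l$, hold for the following exchanges:

- one unit of level $l\ge1$ for the sum of two units of level $l-1$;
- one unit of level 0 for a sign unit.

The oracle maintains a known vector $z$, a stock of units, and a set $I$ of coordinates whose signs are not yet revealed. These define the random point
$$X=z+(\text{sum of the units in stock})+(\text{unrevealed signs on }I).$$
The units in stock are never sampled. Initially $z=0$, $I=\emptyset$, and the stock is one unit of level $J$.

*The answers.* Given a query $\hat y\in\mathcal A$, the oracle proceeds as follows.

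1. If $|I|\le n/2$, discard the unrevealed signs. Exchange a unit of the lowest available level, repeating until a sign unit is obtained. Set $I=\{1,\dots,n\}$.
2. If some $i\notin I$ has $\hat y_i\le z_i-b$, return the cut $y_i\ge\hat y_i$.
3. Otherwise choose $i\in I$ with $\hat y_i\le z_i+\sigma-b$. Reveal its sign by a fair coin, add the resulting $\pm\sigma$ to $z_i$, and remove $i$ from $I$. If the sign is positive, return the cut $y_i\ge\hat y_i$. If it is negative, go to step 1.

Let $P_k=\mathbb EE_k(X)$, computed for the current set and conditional on the history. We stop and declare *failure* as soon as some $P_k>\frac1{20}$ or $|\sum z_i|>\frac18$.

Before failure, the index required in step 3 exists. Otherwise we would have
$$1=\sum\hat y_i>\sum z_i-nb+\sigma|I|\ge\lambda-\tfrac18.$$

The stock also lasts for $T$ answers. At most $T$ revealed signs are positive. The bound on $\sum z_i$ then allows at most $T+n/8$ negative ones. The stock supplies $2^J$ sign units, and hence at least $2^Jn/2>2T+n/8$ signs.

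There are never more than two units of any level. Therefore, whenever the cut $y_i\ge\hat y_i$ is returned, every realization of $X$ satisfies
$$X_i\ge z_i-2(J+1)/n\ge\hat y_i+1/n. \tag{9}$$

*Concentration.* The scalar summands of $X-z$ are bounded by $t_J$ and have total variance $O(t_J)$. Also $t_J\le\lambda^{-11}$. So Lemma 3.2 shows that, before failure, $X$ is good with probability at least $1-n^{-10}$. By Jensen's inequality, $z$ is good as well.

In an exchange, the expected sum of the $\ell_1$ norms in Lemma 5.2 is at most $21\lambda$. Lemma 3.2 therefore verifies the remaining hypothesis of that lemma.

*The change in the potentials.* We list all contributions to $P_k$.

- **Start.** With probability at least $1-n^{-10}$, we have $|\sum X_i|\le\frac14$ and $\|X\|_2^2\le t_J\|X\|_1\le1$. Then $X+(1-\sum X_i)e_k\in B'$, so $E_k(X)=0$. Thus $P_k\le n^{-6}$ initially.
- **Cuts.** When $X$ is good, (9) and Lemma 4.1(a) show that the minimizers survive the cut. By (1), they belong to the next set. Each cut therefore raises $P_k$ by at most $n^{-6}$.
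- **Discarded signs.** These cannot raise $P_k$, by Jensen's inequality.
- **Exchanges.** At most $2^{J-l}$ units of level $l$ are exchanged, and $2^{J-l}t_l\le t_J$. By Lemma 5.2, the total increase is at most $8(J+1)\vartheta t_J\lambda^9\le16/\lambda$.
- **Revealed signs.** These contribute martingale differences bounded by $7\lambda\sigma$. There are at most $2^Jn$ of them, and $2^Jn\sigma^2\le t_J$. By the maximal form of Azuma's inequality, their partial sums stay below $\frac1{100}$, except with probability $\exp(-\Omega(\lambda^9))$.

The same martingale estimate keeps $|\sum z_i|$ below $\frac18$. A union bound over $k$ shows that failure has probability less than $\frac12$.

In a run without failure, $z$ is always good. By Lemma 4.1(c), every set then contains a ball of radius $n^{-3/2}\ge3/n^2$. Undoing the similarity gives radius $r/n^2$. □

**7. The Algorithm** We now assume $\ln^4m\le\vartheta\le m$, and we reuse the symbols of Sections 4–6 freely. Set
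$$q=\lceil4\ln m\rceil,\qquad\gamma=\frac{\vartheta}{m\ln^5m},\qquad\Delta=20m\ln m,\qquad\theta=16\gamma\Delta\ge1.$$
Define
$$\omega(u)=u+\frac{(1+u)^{-q}-1}{q}\quad(u>-1),$$
and $\omega(u)=+\infty$ otherwise. This function is convex and nonnegative. It satisfies
$$\omega(u)\le u\ \text{ for }u\ge0,\qquad\omega(-\tfrac12)>\Delta,\qquad|\omega'''(u)|=\frac{q+2}{1+u}\,\omega''(u). \tag{10}$$

The algorithm runs in stages. Each stage begins with an ellipsoid, which we map affinely to $B$. After $k$ cuts of the stage, the algorithm holds affine functions $u_j(y)=a_j^T(y-\hat y_j)$ for $0\le j<k$. Put
$$G_k(y)=\|y\|^2+\sum_{j<k}\omega(u_j(y)),\qquad\ell_k=\sum_{j<k}u_j,\qquad M_k=I+\sum_{j<k}a_ja_j^T.$$
The localization set is
$$\Omega_k=\{y:G_k(y)-\ell_k(y)\le1\}.$$
Let $\pi_k$ be the log-concave probability measure with density $e^{\ell_k-G_k/2}/Z_k$, where $Z_k$ is the normalizing constant. One step is as follows.

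1. Query the mean $\hat y_k$ of $\pi_k$.
2. Relax the returned half-space to a central one, $a_k^T(y-\hat y_k)\ge0$. Scale $a_k$ so that
$$\max\{\operatorname{Var}_{\pi_k}u_k,\;a_k^TM_k^{-1}a_k\}=\gamma. \tag{11}$$
3. Form $\Omega_{k+1}$. If its volume is below $v_0=(2m)^{-m}\operatorname{vol}B$, replace it by an enclosing ellipsoid of volume less than $2^{-m}\operatorname{vol}B$ and end the stage.

The ellipsoid in step 3 exists by John's theorem. The first inequality in (10) gives the inclusion (1). We call $k$ *active* if the stage reaches $\Omega_k$ and $\operatorname{vol}\Omega_k\ge v_0$.

**Lemma 7.1** *$Z_{k+1}\le(1-\operatorname{Var}_{\pi_k}u_k)Z_k$.*

Proof. Under $\pi_k$, the variable $u=u_k$ is log-concave, with mean zero and variance $v\le\gamma\le q^{-4}$. We have $Z_{k+1}/Z_k=\mathbb Ee^{u-\omega(u)/2}$.

For $|u|\le1/q$ we have $\omega''(u)\ge q/4$, so $\omega(u)\ge qu^2/8$. Using $e^x\le1+x+x^2$ for $x\le1$, we get $e^{u-\omega(u)/2}\le1+u-2u^2$ once $q\ge96$. For every $u$, we have $e^{u-\omega(u)/2}\le1+u+u^2e^{|u|}$. Thus
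$$Z_{k+1}/Z_k\le1-2v+3\,\mathbb E\big[u^2e^{|u|}\mathbf 1_{|u|>1/q}\big].$$
The threshold $1/q$ is at least $q$ standard deviations. By (2), the last term is at most $v$ for large $q$. □

Let $\chi(s)=s^2/2$ for $|s|\le1$ and $\chi(s)=|s|-\frac12$ otherwise. For the current $k$, define
$$U(h)=\tfrac12\|h\|^2+\sum_{j<k}\chi(a_j^Th).$$

**Lemma 7.2** *If $k$ is active, then $u_j\ge-\frac12$ on $\Omega_k$ for every $j<k$. For $h\in\Omega_k-\Omega_k$,*
$$U(h)\le8\Delta,\qquad\max_{j<k}|a_j^Th|\le\theta,\qquad h^TM_kh\le16\Delta\theta.$$

Proof. Let $V=\ell_k-G_k/2$, with maximum $V^*$ attained at $y^*$. On $\Omega_k$,
$$V\ge G_k/2-1\ge-1. \tag{12}$$
By concavity, $V\ge(V^*-1)/2$ on $(\Omega_k+y^*)/2$. Therefore
$$2^{-m}v_0\,e^{(V^*-1)/2}\le Z_k\le Z_0=(2\pi)^{m/2}\le m^m\operatorname{vol}B.$$
This gives $V^*\le1+8m\ln m$. By (12), $G_k\le\Delta$ on $\Omega_k$. The bound $u_j\ge-\frac12$ follows from (10).

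Comparison of derivatives gives $\chi\le2\omega$. Also $\chi(s-s')\le2\chi(s)+2\chi(s')$. Hence, for $y,y'\in\Omega_k$,
$$U(y-y')\le4G_k(y)+4G_k(y')\le8\Delta.$$

Let $S=\max_j|a_j^Th|$. Since $s^2\le2\chi(s)\max(1,|s|)$,
$$h^TM_kh\le16\Delta\max(1,S).$$
By (11) and $M_k\succeq M_j$, we have $S^2\le\gamma\,h^TM_kh\le\theta\max(1,S)$. So $S\le\theta$, and the last claim follows. □

**Lemma 7.3** *A stage uses $O(m^2\ln^6m/\vartheta)$ cuts. In particular, it uses at most $m^3$.*

Proof. By (11) and Lemma 7.1, each step multiplies $\det M_k/Z_k$ by at least $1+\gamma$. If $k$ is active, (12) gives $Z_k\ge v_0/e$. Lemma 7.2 gives
$$v_0\le(16\Delta\theta)^{m/2}(\det M_k)^{-1/2}\operatorname{vol}B.$$
It follows that $(1+\gamma)^k\le Z_0\det M_k/Z_k\le m^{O(m)}$. Thus $k=O(m\ln m/\gamma)$. □

**8. A barrier for the localization set** It remains to prove that $\Omega_k$ is a $\vartheta$-body. The sum of the logarithmic barriers of its $k$ cuts would have far too large a parameter. We use instead a single functional whose local norm controls all the cuts and whose values on $\Omega_k$ are small. Fix an active $k\ge1$.

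**Lemma 8.1** *There is a self-concordant functional $Q$ whose open domain contains $\Omega_k$ and lies in $\{y:u_j(y)>-1\text{ for all }j<k\}$. It satisfies $0\le Q\le O(\theta\ln m)$ on $\Omega_k$.*

Proof. Fix $y_0\in\Omega_k$, and put
$$R=\{z:|a_j^Tz|\le\tfrac14\text{ for all }j<k\},\qquad\kappa=128\gamma\ln(4k).$$
Let $\mu$ be the probability measure on $\Omega_k+R$ with density $e^{-\kappa U(y-y_0)}/Z$. Let $Q$ be the conjugate of
$$\Phi(\eta)=\ln\int e^{\eta^Ty}\,d\mu(y).$$
The functional $\Phi$ is finite everywhere. Its second and third derivatives are central moments of full-dimensional log-concave measures. By (2) it is self-concordant, and by (S3) so is $Q$.

Taking $\eta=0$ shows that $Q\ge0$. The support of $\mu$ lies in $\{u_j\ge-\frac34\text{ for all }j\}$, and therefore so does the domain of $Q$.

We next bound $Z$. By Prékopa's theorem,
$$w(s)=\int_{sR}e^{-\kappa U(z)}\,dz$$
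is log-concave for $s>0$. On $R$ we have $U(z)=\frac12z^TM_kz$. Under the Gaussian law with covariance $(\kappa M_k)^{-1}$, each $a_j^Tz$ has variance at most $\gamma/\kappa$. By a union bound, $R/2$ has Gaussian probability at least $\frac12$.

Hence $w(1)\le2w(\frac12)$, and log-concavity gives $w(s)\le4^{s-1}w(1)$ for $s\ge1$. By Lemma 7.2, $\Omega_k-y_0+R\subseteq(4\theta+1)R$. Thus
$$Z\le4^{4\theta}w(1). \tag{13}$$

Take $y\in\Omega_k$ and put $h=y-y_0$. Let $z$ have density $e^{-\kappa U}/w(1)$ on $R$, and let $\nu$ be the law of $y+z$. Since $z$ is symmetric, $\nu$ has mean $y$. Jensen's inequality gives $\eta^Ty-\Phi(\eta)\le\int\ln(d\nu/d\mu)\,d\nu$ for every $\eta$. Consequently
$$Q(y)\le\kappa\,\mathbb E[U(h+z)-U(z)]+\ln(Z/w(1)).$$
For all real $a,s$ we have $\chi(s+a)-\chi(s)-\chi'(s)a\le4\chi(a)$. The linear terms have mean zero by symmetry, so the expectation is at most $4U(h)\le32\Delta$. With (13) and $k\le m^3$, we obtain
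$$Q(y)\le256\,\theta\ln(4k)+6\theta=O(\theta\ln m). \qquad\square$$

**Theorem 8.1** *Every active $\Omega_k$ is a $\vartheta$-body.*

Proof. The set $\Omega_0$ is a ball, so assume $k\ge1$. Let $g=G_k-\ell_k-1$. It is negative in the interior of $\Omega_k$ and zero on its boundary. Choose $W=O(\theta\ln m)$ with $W\ge1$ and $Q\le W/2$ on $\Omega_k$. Consider
$$F=-\ln(-g)-W\ln(W-Q).$$
This functional tends to infinity at the boundary of $\Omega_k$.

Let primes denote derivatives in a fixed direction $h$. Applying (S1) to $Q$ gives $|a_j^Th|\le(1+u_j)\sqrt{Q''}$ for every $j$. By (10),
$$|g'''|\le(q+2)\,g''\sqrt{Q''}.$$
Define nonnegative numbers by
$$r_1^2=\frac{g''}{-g},\qquad r_2=\frac{|g'|}{-g},\qquad r_3^2=\frac{WQ''}{W-Q},\qquad r_4=\frac{\sqrt W\,|Q'|}{W-Q}.$$
Then $F''=r_1^2+r_2^2+r_3^2+r_4^2$, and
$$|F'|\le r_2+\sqrt W\,r_4\le\sqrt{(1+W)F''}.$$
Since $W/(W-Q)\ge1$ and $W\ge1$,
$$|F'''|\le(q+2)r_1^2r_3+3r_1^2r_2+2r_2^3+2r_3^3+3r_3^2r_4+2r_4^3\le(q+14)(F'')^{3/2}.$$
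It follows that $\frac14(q+14)^2F$ is a self-concordant barrier. Its parameter is at most
$$\tfrac14(q+14)^2(1+W)=O(\theta\ln^3m)=O(\vartheta/\ln m),$$
which is at most $\vartheta$ for large $m$. □

**9. Complexity Analysis** We prove the upper bound of Theorem 1.1 for the volume criterion and the lower bound for the ball criterion. This suffices, since a set of volume less than $\varepsilon^m\operatorname{vol}B$ contains no ball of radius $\varepsilon$.

Proof of Theorem 1.1. *Upper bound.* Suppose first that $m$ is large and $\vartheta\ge\ln^4m$. By Theorem 8.1, the algorithm of Section 7 is a $\vartheta$-localization method. Each stage divides the volume of its ellipsoid by more than $2^m$. So $\lceil\log_2(1/\varepsilon)\rceil$ stages suffice, and Lemma 7.3 gives the bound.

If $\vartheta<\ln^4m$, or if $m$ is bounded, use the ellipsoid method. Its sets are 1-bodies, and it needs $O(m^2\ln(1/\varepsilon))$ cuts. This is within the stated bound.

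*Lower bound.* Suppose first that $n=m+1$ is large and $\vartheta\le n/\ln^{14}n$. Apply Theorem 6.1 successively $s$ times, where
$$s=\Big\lfloor\frac{\ln(1/\varepsilon)}{2\ln n}\Big\rfloor\ge\frac{\ln(1/\varepsilon)}{4\ln n}.$$
During these $sT$ steps, every localization set contains a ball of radius $n^{-2s}\ge\varepsilon$. Therefore
$$N(m,\vartheta,\varepsilon)>sT=\Omega\Big(\frac{m^2\ln(1/\varepsilon)}{\vartheta\ln^{14}m}\Big).$$

In the remaining cases the classical bisection argument is enough. Start with the cube $[-m^{-1/2},m^{-1/2}]^m\subset B$. Cut along the coordinates in cyclic order, each time retaining at least half of the corresponding side. This gives
$$N(m,\vartheta,\varepsilon)\ge m\big\lfloor\log_2(1/(\varepsilon\sqrt m))\big\rfloor=\Omega(m\ln(1/\varepsilon)).$$
That implies the stated bound when $\vartheta>n/\ln^{14}n$ or $m$ is bounded. □

**10. Conclusions and future work** For $1\le\vartheta\le m$, the best worst-case speed-up of a $\vartheta$-localization method over the ellipsoid method is $\vartheta$, up to logarithmic factors. This limit applies to every rule for dropping or aggregating cuts, whatever cones are used.

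The sets that attain the limit have a small barrier parameter, but their description retains all the cuts of a stage. We have not shown that they can be represented by self-scaled cones with a comparable parameter. It remains open whether second order or semidefinite constraints attain the trade-off for intermediate $\vartheta$. The algorithm also uses exact moments of log-concave measures and exact volumes, and we have not analyzed an approximate implementation. Finally, the logarithmic exponents in Theorem 1.1 have not been optimized.

**References**

[1] D. S. Atkinson and P. M. Vaidya, *A cutting plane algorithm for convex programming that uses analytic centers*, Mathematical Programming **69** (1995), 1–43.

[2] V. L. Basescu and J. E. Mitchell, *An analytic center cutting plane approach for conic programming*, Mathematics of Operations Research **33** (2008), 529–551.

[3] M. Blanchard, J. Zhang, and P. Jaillet, *Memory-constrained algorithms for convex optimization via recursive cutting-planes*, arXiv:2306.10096, 2023.

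[4] S. Bubeck and R. Eldan, *The entropic barrier: exponential families, log-concave geometry, and self-concordance*, Mathematics of Operations Research **44** (2019), 264–276.

[5] T. M. Cover, *Universal portfolios*, Mathematical Finance **1** (1991), 1–29.

[6] D. A. Freedman, *On tail probabilities for martingales*, Annals of Probability **3** (1975), 100–118.

[7] U. Ghai, E. Hazan, and Y. Singer, *Exponentiated gradient meets gradient descent*, Proceedings of ALT, 2020.

[8] E. Hazan, A. Agarwal, and S. Kale, *Logarithmic regret algorithms for online convex optimization*, Machine Learning **69** (2007), 169–192.

[9] C. Helmberg and F. Rendl, *A spectral bundle method for semidefinite programming*, SIAM Journal on Optimization **10** (2000), 673–696.

[10] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong, *An improved cutting plane method for convex optimization, convex-concave games and its applications*, arXiv:2004.04250, 2020.

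[11] Y. T. Lee, A. Sidford, and S. C. Wong, *A faster cutting plane method and its implications for combinatorial and convex optimization*, arXiv:1508.04874, 2015.

[12] J. W. Lindeberg, *Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung*, Mathematische Zeitschrift **15** (1922), 211–225.

[13] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures & Algorithms **30** (2007), 307–358.

[14] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, *Efficient convex optimization requires superlinear memory*, Proceedings of COLT, 2022.

[15] A. S. Nemirovski and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[16] Y. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia, 1994.

[17] M. R. Oskoorouchi and J.-L. Goffin, *The analytic center cutting plane method with semidefinite cuts*, SIAM Journal on Optimization **13** (2003), 1029–1053.

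[18] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Mathematics of Operations Research **23** (1998), 339–358.

[19] J. Renegar, *A mathematical view of interior-point methods in convex optimization*, SIAM, Philadelphia, 2001.

[20] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Mathematical Programming **73** (1996), 291–341.

[21] *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288, 2026.
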